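# The exact detection boundary for rate changes in renewal processes with varying variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spike train can change its regularity while keeping its rate. Tests for rate changes usually respond by averaging the variance of the life times. We determine how much can be detected when this variation is used instead. We consider $n$ independent life times whose distributions vary arbitrarily, subject to a known bound on a standardized moment of order $p>2$. To the empirical pattern of these distributions we attach an information number $I$. Suppose that $I$ is finite and that a section of $\Delta=o(n)$ life times deviates in log rate by $\delta\to0$. The section becomes detectable at level $\alpha$ at the boundary $I\Delta\delta^2/2=\log(n/(\alpha\Delta))$, in the minimax sense over processes with the given pattern. One multiple filter test attains this boundary for all such patterns simultaneously and keeps its level for every $n$. With $\alpha\to0$ slowly, a corresponding algorithm recovers the number and locations of boundedly many change points down to the same boundary. For Gamma life times with shape parameters in a compact interval, $1/I$ is the harmonic mean of the conditional variance of one standardized life time given all others. In an example of Messer et al. (2014), the detectable sections are 5.5 times shorter than the mean variance suggests.

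## 1. Introduction

Many analyses of neuronal spike trains presuppose a constant firing rate, so that a recording must first be divided into sections. Two features make this difficult. Rate changes occur on very different time scales, and a neuron may move between regular and irregular firing without changing its rate. Messer et al. (2014) addressed both. They introduced renewal processes with varying variance (RPVVs), whose independent life times share a mean but not a distribution, and they proposed a multiple filter test (MFT) and algorithm (MFA) based on event counts in adjacent windows of several sizes. In their limit theorem the varying variance enters only through its average.

Here we ask which rate changes can be found in such a process by any method. The average variance does not determine the answer, and neither does the histogram of the life time distributions. The order in which the distributions occur matters. We identify the relevant quantity for arbitrary variation and construct a procedure that attains the resulting boundary without knowing how the distributions vary.

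Much is known about multiscale change point detection. The logarithmic price of an unknown location goes back to Dümbgen and Spokoiny (2001). For Gaussian noise of constant variance, Verzelen et al. (2023) found the threshold for multiple change points up to constants, and Jang and Walther (2024) obtained the exact constant for detection. For renewal processes, Kirch and Klein (2021) proved consistency and localization rates of moving sum estimators. Pein, Sieling and Munk (2017) let a Gaussian variance change together with the mean, and Köhne and Mies (2025) obtain optimal rates for nonstationary sub-Gaussian noise. These results measure the noise by the fluctuation of unweighted sums.

Gains from estimated weights are classical when the variance is smooth [Carroll (1982)] or predictable from the past [Godambe (1985)]. An arbitrary sequence of distributions is instead a sequence of incidental parameters. There, the usual benchmark is the i.i.d. mixture model [Lindsay (1985), Bickel and Klaassen (1986), Amari and Kawanabe (1997)]. Pfanzagl (1993) showed that this benchmark can be beaten, and Strasser (1996) gave conditions, including permutation invariance, under which it holds. Our information number is a benchmark that accounts for the order. Describing an individual sequence by its block frequencies is an idea from universal coding [Ziv and Lempel (1978)], and two-sided contexts are used in universal denoising [Weissman et al. (2005)].

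In Section 2 we define the pattern of a sequence of life time distributions and its information $I$. The life times are assumed independent, with a known bound on a standardized moment of order $p>2$. In Section 3 we derive a weighted MFT. For finite $I$ and small jumps $\delta\to0$ in the log rate, it detects a deviating section of $\Delta=o(n)$ life times above the boundary

$$
\tfrac12\, I\,\Delta\,\delta^2=\log\frac{n}{\alpha\Delta}. \tag{1}
$$

In Section 4 we extend the test to an algorithm for the number and locations of change points. In Section 5 we show that (1) is minimax for every pattern of finite information. For Gamma life times with ergodic switching, we also show that $I$ limits the local power of tests that know the switching law. Proofs are collected in the Appendix.

## 2. The point process model

We index the process by its events, so all intervals below are intervals of integers. Limits refer to $n\to\infty$. The process and the level $\alpha\in(0,1)$ may depend on $n$.

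### 2.1. Life times of varying shape

Fix $p\in(2,3]$ and $B\ge1$. Let $\mathcal F$ be the set of probability measures $F$ on $[0,\infty)$ with

$$
\int y\,dF=1,\qquad \int|y-1|^p\,dF\le B .
$$

This set is compact under weak convergence, and its members have variance at most $B$. We observe independent life times

$$
\xi_i=\mu_iY_i,\qquad \mu_i>0,\quad Y_i\sim F_i\in\mathcal F,\quad i=1,\dots,n .
$$

We call $1/\mu_i$ the rate and $F_i$ the *shape* of the $i$th life time. Compared with the RPVVs of Messer et al., we require slightly more than two moments and drop the convergence of the average variance.

**Definition 2.1 (Pattern).** A *pattern* is a shift-invariant probability measure $\nu$ on $\mathcal F^{\mathbb Z}$. Intervals $J=J_n$ with $|J|\to\infty$ *have pattern* $\nu$ if, for every $L$, the empirical distribution of the tuples $(F_{i+1},\dots,F_{i+L})$, $(i,i+L]\subset J$, converges weakly to the $L$-dimensional marginal of $\nu$.

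By compactness and a diagonal argument, every sequence of growing intervals has a pattern along a subsequence. In this sense the definition does not restrict how the shapes vary.

### 2.2. The information of a pattern

Given $\nu$, draw $\mathbf F=(F_i)_{i\in\mathbb Z}$ from $\nu$, and then draw independent $Y_i\sim F_i$. Write $\varepsilon_i=Y_i-1$, let $\sigma_i^2$ be the variance of $F_i$, and put $\sigma^2=\mathbb E\sigma_0^2$.

A *weighted sum of order* $L$ is a function

$$
g(y)=\sum_{i=1}^L(y_i-1)\,w_i(y),
$$

specified by bounded measurable weights such that $w_i$ does not depend on $y_i$. It has mean zero under every product of shapes. The weights may therefore use the neighbors of a life time to judge its reliability without creating bias. Put

$$
D(g)=\mathbb E\sum_{i=1}^Lw_i(Y_1,\dots,Y_L),\qquad V(g)=\mathbb E\,g(Y_1,\dots,Y_L)^2 .
$$

These are the sensitivity of $g$ to a change of the mean and its variance.

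**Definition 2.2 (Information).** With the first supremum over weighted sums of order $L$, let

$$
I_L(\nu)=\sup_g\{2D(g)-V(g)\},\qquad I(\nu)=\sup_{L\ge1}\frac{I_L(\nu)}{L}. \tag{2}
$$

We call $\nu$ a *Gamma pattern* if all its shapes are $\Gamma(z,z)$ distributions, with $z$ in a compact subinterval of $(0,\infty)$.

**Proposition 2.3.** *Every pattern satisfies $I(\nu)\ge1/\sigma^2\ge1/B$. If $\sigma_0^2$ is bounded away from zero, the following hold.*

(a) $\mathbb E\big[1/\mathbb E(\sigma_0^2\mid Y_j,\ j<0)\big]\le I(\nu)\le\mathbb E[1/\sigma_0^2]$.

(b) *$I(\nu)=1/\sigma^2$ if and only if $\mathbb E(\sigma_0^2\mid Y_j,\ j\ne0)$ is almost surely constant.*

(c) *For a Gamma pattern,*

$$
I(\nu)=\mathbb E\left[\frac1{\operatorname{Var}(Y_0\mid Y_j,\ j\neq0)}\right]. \tag{3}
$$

Counting events corresponds to constant weights and yields $1/\sigma^2$. By (b), this loses information whenever the other life times say anything about the current variance.

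### 2.3. Examples

Let the shapes $\Gamma(1,1)$ and $\Gamma(20,20)$ each occur half of the time. Then $1/\sigma^2\approx1.90$, whatever their order.

*Independent switching.* If each shape is chosen by a coin toss, then $I=1/\sigma^2$ by (b). The same identity holds for a classical renewal process.

*Periodic switching.* In Figure 2G of Messer et al., the shapes alternate after every 20 life times. The past determines the phase by the law of large numbers, so (a) gives $I=(1+20)/2=10.5$. This exceeds $1/\sigma^2$ by a factor of about 5.5.

*Markov switching.* Let the shape switch after each event with a probability in $(0,1)$ other than $1/2$. Since $\sigma_0^2$ and $\varepsilon_1^2$ are correlated, (b) gives $I>1/\sigma^2$. Since the other life times do not determine $F_0$, (3) gives $I<10.5$.

In this last example the first inequality in (a) is strict, so weights based on the past alone are inefficient. Indeed, equality would make the conditional variance in (3) a function of the past and, by reversibility, also of the future. The joint law of past and future is equivalent to the product of its marginals, so this function would be constant.

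### 2.4. The full model

Let $0=c_0<c_1<\dots<c_k<c_{k+1}=n$. The mean $\mu_i$ is constant on each section $(c_{j-1},c_j]$ and differs between adjacent sections. The shapes are arbitrary elements of $\mathcal F$. The null hypothesis is $H_0\colon k=0$, and a test has level $\alpha$ if it rejects with probability at most $\alpha$ for every process in $H_0$.

Consider a change point $c$ whose adjacent sections have lengths $\Delta_{\rm le},\Delta_{\rm ri}$ and means $\mu_{\rm le},\mu_{\rm ri}$. Put

$$
h=\min(\Delta_{\rm le},\Delta_{\rm ri}),\qquad \delta=|\log(\mu_{\rm ri}/\mu_{\rm le})| .
$$

**Definition 2.4.** The change point is *regular* if $\delta\to0$ and the two sections have patterns with finite information $I_{\rm le}$ and $I_{\rm ri}$. Its *energy* is

$$
\mathcal E=\frac{\delta^2}{2}\left(\frac1{I_{\rm le}\Delta_{\rm le}}+\frac1{I_{\rm ri}\Delta_{\rm ri}}\right)^{-1}. \tag{4}
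$$

The term is borrowed from Verzelen et al. (2023). The two patterns may differ.

## 3. The weighted multiple filter test (WMFT)

### 3.1. Derivation of the WMFT

We first measure the evidence in one window against a candidate mean $m$. The construction uses an influence function in the manner of Catoni (2012) and combines nonnegative statistics of bounded expectation, as in testing by betting [Waudby-Smith and Ramdas (2024)].

For each $L$, fix a countable set of compactly supported Lipschitz functions that is uniformly dense in $C_c([0,\infty)^{L-1})$. For $L=1$ take the rational constants. Let $g_1,g_2,\dots$ list all weighted sums with weights from these sets, starting with $g_1(y)=y-1$. Write $\|g\|=\sum_i\sup|w_i|$ and

$$
\varphi(x)=\bar x-\bar x^2/2,\qquad \bar x=\max(-1,\min(x,1)).
$$

For a window $J$ of length $N$, a weighted sum $g$ of order $L$ and $\lambda\in\mathbb R$, let

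$$
S_J(m;g,\lambda)=\frac1L\sum_{(i,i+L]\subset J}\Big[\varphi\Big(\lambda\, g\Big(\frac{\xi_{i+1}}m,\dots,\frac{\xi_{i+L}}m\Big)\Big)-B|\lambda|^p\|g\|^p\Big].
$$

We let the data choose $g$ and $\lambda$, at a cost:

$$
\Lambda_J(m)=\max_{1\le q\le N,\ 1\le|l|\le N}\Big[S_J\big(m;g_q,l/\sqrt N\big)-\log(2^{q+2}l^2)\Big]_+ ,
$$

where $q$ and $l$ are integers.

A *filter* in an interval $W=(a_0,b_0]\subset(0,n]$ is a pair of windows $J=(a,b]$ and $J'=(a',b']$ with $a_0\le a<b\le a'<b'\le b_0$. The difference of counts in the MFT is replaced by the evidence against every common mean,

$$
G(J,J')=\inf_{m>0}\{\Lambda_J(m)+\Lambda_{J'}(m)\}.
$$

The filter has *span* $s=b'-a$ and distance $\rho=\min(a-a_0,b_0-b')$ from the ends of $W$. Its *resolution* is $r=s/2^u$, where $2^u$ is the largest power of two dividing $a,b,a'$ and $b'$. Its threshold is

$$
Q=\log\frac{70}\alpha+\log\Big(1+\frac\rho s\Big)+5\log r+3\log\log\frac{en}s . \tag{5}
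$$

The WMFT *rejects $W$ at level $\alpha$* if $G>Q$ for some filter in $W$. It rejects $H_0$ if it rejects $(0,n]$. The calibration is a weighted Bonferroni correction, as in Jang and Walther (2024), with lower thresholds near the ends of $W$.

### 3.2. Level and power

**Theorem 3.1.**

(a) *For every $n$ and all shapes in $\mathcal F$, an interval of constant mean is rejected with probability at most $\alpha$.*

(b) *Suppose that a regular change point satisfies $\mathcal E\to\infty$ and, for a fixed $\gamma>0$,*

$$
\mathcal E\ge(1+\gamma)\log\frac n{\alpha h}.
$$

*Then the WMFT rejects $H_0$ with probability tending to one.*

For a single shape, $I=1/\sigma^2$, and (b) gives the Gaussian constant under $p>2$ moments. The bound $B$ enters the test but not the boundary.

## 4. Weighted multiple filter algorithm (WMFA) for change point detection

A set $C\subset\{1,\dots,n-1\}$ divides $(0,n]$ into $|C|+1$ cells. Call $C$ *admissible* if the WMFT rejects none of these cells at level $\alpha/(|C|+1)$. The full set is admissible, because a cell of length one contains no filter. The WMFA returns an admissible set $\widehat C$ of smallest size, and we put $\hat k=|\widehat C|$.

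Choosing the smallest acceptable partition follows Frick, Munk and Sieling (2014); see also Li, Munk and Sieling (2016) and Runge et al. (2026). The term $\log(1+\rho/s)$ in (5) is what preserves the exact constant. A misplaced point of $C$ shortens the windows available around a true change point, but it also removes the main part of their threshold.

**Theorem 4.1.**

(a) *For every $n$ and every process of Section 2.4, $P(\hat k\le k)\ge1-\alpha$.*

(b) *Let $c$ be a regular change point such that, for a fixed $\gamma>0$,*

$$
\mathcal E\to\infty,\qquad \mathcal E\ge(1+\gamma)\log\frac nh,\qquad \log\frac{k+1}\alpha=o(\mathcal E). \tag{6}
$$

*Then, for every $\kappa>0$, $\widehat C$ contains a point within distance $\kappa h$ of $c$ with probability at least $1-\alpha-o(1)$.*

(c) *Suppose that $k$ is bounded, $\alpha\to0$, and all change points are regular and satisfy (6). Then $P(\hat k=k)\to1$, and the ordered estimates satisfy $\hat c_j-c_j=o_P(h_j)$, where $h_j$ is the value of $h$ at $c_j$.*

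Part (b) does not require the other change points to be detectable. Theorems 3.1 and 4.1 also hold if $\delta$ in Definition 2.4 is replaced by any positive null sequence that does not exceed the true jump, since the proofs use nothing else. They thus give sufficient conditions for jumps of fixed size as well.

## 5. Evaluation of the WMFT

### 5.1. The boundary cannot be improved for any pattern

**Theorem 5.1.** *Let $\nu$ be any pattern with $I=I(\nu)<\infty$. Let $\Delta\to\infty$, $\Delta/n\to0$ and $0<\delta\to0$, and suppose that, for a fixed $\gamma\in(0,1)$,*

$$
\tfrac12\,I\,\Delta\,\delta^2\le(1-\gamma)\log\frac n{\alpha\Delta}.
$$

*For every sequence of level $\alpha$ tests there are processes with two change points such that:*

- *the middle section has length $\Delta$, and the outer sections have length at least $n/3$;*
- *the outer sections share a mean, and the middle mean is $e^{\pm\delta}$ times as large, with either prescribed sign;*
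- *all three sections have pattern $\nu$;*
- *the rejection probability is at most $\alpha+o(1)$.*

Both change points have $h=\Delta$ and $\mathcal E\sim I\Delta\delta^2/2$. Theorems 3.1 and 5.1 therefore establish (1). The tests in Theorem 5.1 may depend on $\nu$, $\Delta$ and $\delta$, so not knowing these quantities costs nothing to first order.

Any estimator with the guarantee of Theorem 4.1(a) defines a level $\alpha$ test. Hence the constant in (6) cannot be lowered either.

### 5.2. Randomly switching Gamma processes

Theorem 5.1 selects unfavorable shapes among all sequences with pattern $\nu$. One might hope to beat $I$ when the shapes are drawn from $\nu$ itself. For Gamma patterns, the next result excludes this for local changes between sections of length proportional to $n$. No mixing condition is needed.

**Theorem 5.2.** *Let $\nu$ be an ergodic Gamma pattern whose shapes have $p$th absolute central moments at most some $B'<B$, and draw the shapes from $\nu$. Let there be one change point $c$, with $c/n\to x\in(0,1)$ and*

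$$
\tfrac12\,I(\nu)\,n\,x(1-x)\,\delta^2\to\mathcal E\in(0,\infty).
$$

*For fixed $\alpha$, every sequence of level $\alpha$ tests satisfies*

$$
\limsup P(\text{reject})\le\Phi\big(\sqrt{2\mathcal E}-\Phi^{-1}(1-\alpha)\big),
$$

*where $\Phi$ is the standard normal distribution function.*

The tests may use $\nu$, $c$ and both rates. As $\alpha\to0$, power $1/2$ requires $\mathcal E\ge(1-o(1))\log(1/\alpha)$, which agrees with Theorem 3.1(b).

## 6. Discussion

For small rate changes, the effect of arbitrarily varying life time distributions on the minimax detection boundary is described by the single number (2). It equals the reciprocal mean variance for a classical renewal process. When the variances are bounded away from zero, it is strictly larger as soon as neighboring life times carry information about the current variance. One multiple filter procedure realizes this gain for every pattern of finite information, and its level does not depend on how well the weights are learned.

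The results have several limits. Independence is essential for weights that look into the future. The finite-sample level uses the known bound $B$; compare Bahadur and Savage (1956) on the need for tail restrictions. Change points are placed at events rather than at fixed clock times, and sharpness is proved only for $\delta\to0$. The list of weights was chosen for generality, and we make no claim about computing time or power at the length of a typical recording. Finally, we do not know whether Theorem 5.2 extends to all ergodic patterns.

## Appendix

Section A.1 proves Proposition 2.3. Sections A.2 and A.3 prove Theorems 3.1 and 4.1. Section A.4 shows how a change of shapes can imitate a change of rate, and Sections A.5 and A.6 derive the two lower bounds from this.

### A.1. Technical preliminaries

If $X$ is a function of $\mathbf F$ and $(Y_j)_{j\ne i}$, then, subject to integrability,

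$$
\mathbb E[\varepsilon_iX]=0,\qquad \mathbb E[\varepsilon_i^2X]=\mathbb E[\sigma_i^2X]. \tag{7}
$$

In particular, $\mathbb E[\varepsilon_i^2w_i^2]\le B\,\mathbb Ew_i^2$, so $D$ and $V$ are continuous in the weights with respect to $L^2$. The supremum defining $I_L$ is therefore unchanged if we allow square-integrable weights, or if we restrict it to the list $(g_q)$.

The law $\Gamma(z,z)$ has density proportional to $e^{-z\tau(y)}$ with respect to $\omega(dy)=dy/y$, where $\tau(y)=y-1-\log y$. Thus $\tau$ is sufficient for $z$. Since $\int(y-1)e^{-z\tau}\,d\omega=0$ for all $z>0$, uniqueness of Laplace transforms gives $\mathbb E[Y\mid\tau(Y)]=1$. Writing $T_i=\tau(Y_i)$ and $T=(T_i)$, we obtain the following fact.

**Lemma A.1.** *For a Gamma pattern, conditionally on $T$, the $Y_i$ are independent of one another and of $\mathbf F$. The conditional law of $Y_i$ depends only on $T_i$ and has mean one.*

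*Proof of Proposition 2.3.* Constant weights give $I\ge I_1=1/\sigma^2$.

(a) Take $w_i=1/\mathbb E(\sigma_i^2\mid Y_1,\dots,Y_{i-1})$. The summands of $g$ are orthogonal, and $2D-V=\sum_i\mathbb Ew_i$. Martingale convergence gives the lower bound as $L\to\infty$.

For the upper bound put $X=\sum_{i\le L}\varepsilon_i/\sigma_i^2$. By (7), $D(g)=\mathbb E[gX]$. Hence $2D(g)-V(g)\le\mathbb EX^2=L\,\mathbb E\sigma_0^{-2}$.

(b) Let $g_0$ have all weights equal to $1/\sigma^2$. By (7),

$$
2D(g_0+g)-V(g_0+g)=\frac L{\sigma^2}+2\sum_{i=1}^L\mathbb E\Big[w_i\Big(1-\frac{\sigma_i^2}{\sigma^2}\Big)\Big]-V(g).
$$

So $I_L=L/\sigma^2$ exactly when the linear term vanishes for all $g$. This means that $\mathbb E(\sigma_i^2\mid Y_j,\ 1\le j\le L,\ j\ne i)=\sigma^2$ for all $i\le L$. By stationarity and martingale convergence, this holds for every $L$ exactly under the stated condition.

(c) Given $g$, let $\bar g$ have weights $\bar w_i=\mathbb E[w_i\mid T]$. By Lemma A.1, $\bar w_i$ does not depend on $T_i$, and

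$$
\mathbb E[\varepsilon_i(w_i-\bar w_i)\,\varepsilon_j\bar w_j\mid T]=0\quad\text{for all }i,j.
$$

Therefore $D(g)=D(\bar g)$ and $V(g)\ge V(\bar g)=\sum_i\mathbb E[M_i\bar w_i^2]$, where

$$
M_i=\mathbb E(\sigma_i^2\mid T_j,\ 1\le j\le L,\ j\ne i).
$$

The best weights are $1/M_i$, so $I_L=\sum_i\mathbb E[1/M_i]$. By sufficiency, the $T_j$ in $M_i$ may be replaced by the $Y_j$. Each term is at most the right side of (3) by Jensen's inequality, and converges to it as $\min(i,L-i)\to\infty$. ∎

### A.2. The significance level

The function $\varphi$ is nondecreasing and satisfies

$$
\varphi(x)\ge x-x^2/2,\qquad e^{\varphi(x)}\le1+x+|x|^p . \tag{8}
$$

The first inequality is immediate. For $x\ge0$ the second follows from $\varphi(x)\le\log(1+x)$, and for $x\le-1$ from $e^{\varphi(x)}\le1$. For $x=-t\in[-1,0]$, the second derivative of $e^{-t-t^2/2}$ is at most $3t$, so this function is at most $1-t+t^3/2$.

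*Proof of Theorems 3.1(a) and 4.1(a).* Let $J$ have constant mean $\mu$. At $m=\mu$, each value of $g$ in $S_J$ has mean zero and $p$th absolute moment at most $B\|g\|^p$. By (8), the exponential of each bracket in $S_J$ has expectation at most one.

Group the brackets according to $i$ modulo $L$. Within a group they are independent, and $S_J$ is the average of the $L$ group sums. Convexity gives $\mathbb Ee^{S_J}\le1$. Hence

$$
\mathbb Ee^{\Lambda_J(\mu)}\le1+\sum_{q\ge1}\sum_{l\ne0}\frac1{2^{q+2}l^2}<2 .
$$

The two windows of a filter are independent. If $W$ has constant mean, it follows that $P(G>Q)\le4e^{-Q}$ for each filter in $W$.

Write $\ell(s)=\log(en/s)$, and fix $u$ and $r$, so that $s=r2^u$. For each left end point there are at most $r^2$ filters. Counting from both ends of $W$, the sum of $(1+\rho/s)^{-1}$ over the left end points is at most

$$
2\sum_{0\le j\le rn/s}(1+j/r)^{-1}\le2\big(1+r\log(1+n/s)\big)\le4r\,\ell(s).
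$$

Moreover,

$$
\sum_{u:\,r2^u\le n}\ell(r2^u)^{-2}\le\sum_{j\ge0}(1+j\log2)^{-2}\le2.5 .
$$

The rejection probability is thus at most $(\alpha/70)\cdot4\cdot4\cdot2.5\sum_rr^{-2}<\alpha$.

Applying this to the $k+1$ true sections at level $\alpha/(k+1)$ shows that the true set of change points is admissible with probability at least $1-\alpha$. ∎

### A.3. Detection and location of change points

**Lemma A.2.** *Let $J$ have length $N$, constant mean $\mu$ and pattern $\nu$. Let $0<\delta\to0$ and $N\delta^2\to\infty$. For $0<I'<I(\nu)$ and $\eta>0$, with probability tending to one,*

$$
\Lambda_J(\mu e^{-t\delta})\ge N\delta^2\big(\tfrac12I'\min(t^2,1)-\eta\big)\qquad\text{for all }t\in\mathbb R .
$$

*Proof.* Fix $K\ge1$ with $K^2\ge BI'$, and fix a member $g$ of the list, of order $L$. Write $Y^{(i)}=(Y_{i+1},\dots,Y_{i+L})$. For $|x|\le1$, the function $x\mapsto g(e^xy)$ and its Lipschitz constant are bounded by a constant times $1+|y|$. Put

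$$
A(t)=\frac1{N\delta}\sum_ig(e^{t\delta}Y^{(i)}).
$$

Because $w_j$ does not depend on the $j$th coordinate,

$$
\mathbb EA(t)=\frac{e^{t\delta}-1}\delta\cdot\frac1N\sum_i\sum_{j=1}^L\mathbb Ew_j(e^{t\delta}Y^{(i)})\longrightarrow tD(g).
$$

The summands are $L$-dependent, so $\operatorname{Var}A(t)=O(1/(N\delta^2))\to0$. The Lipschitz constant of $A$ on $[-K,K]$ is $O_P(1)$. Hence $A(t)\to tD(g)$ in probability, uniformly on this interval.

The variables $g(Y^{(i)})^2$ are $L$-dependent and bounded in $L^{p/2}$, so they obey the weak law of large numbers. By uniform integrability, their expectations are continuous functions of $(F_{i+1},\dots,F_{i+L})$. Together with the Lipschitz bound, this gives $N^{-1}\sum_ig(e^{t\delta}Y^{(i)})^2\to V(g)$ in probability, uniformly in $|t|\le K$.

By (8) and $p>2$, uniformly in $|t|\le K$ and $|x|\le2K$,

$$
S_J(\mu e^{-t\delta};g,x\delta)\ge N\delta^2\Big(\frac{2xtD(g)-x^2V(g)}{2L}-o_P(1)\Big). \tag{9}
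$$

Rounding $x\delta\sqrt N$ to a nonzero integer $l$ changes $x$ by $o(1)$. Eventually $|l|\le N$, and the cost $\log(2^{q+2}l^2)$ is $o(N\delta^2)$.

For $|t|\le K$, choose $g$ with $2D(g)-V(g)\ge LI'$ and use $x=t$. For $t>K$, use $g_1$ and $x=K/B$. The left side of (9) is then nondecreasing in $t$. At $t=K$ the fraction on the right is at least $K^2/(2B)\ge I'/2$. For $t<-K$, use $x=-K/B$ in the same way. ∎

**Corollary A.3.** *Let two windows satisfy the assumptions of Lemma A.2, with lengths $N\asymp N'$, patterns $\nu,\nu'$ and log means differing by at least $\delta$. For $0<I'<I(\nu)$ and $0<I''<I(\nu')$,*

$$
G\ge(1-o_P(1))\,\frac{\delta^2}2\Big(\frac1{I'N}+\frac1{I''N'}\Big)^{-1}.
$$

*Proof.* Any $m$ corresponds to values $t,t'$ for the two windows with $|t-t'|\ge1$. Thus $\min(|t|,1)+\min(|t'|,1)\ge1$. Apply Lemma A.2 and the Cauchy–Schwarz inequality. ∎

**Lemma A.4.** *Let $c$ be regular with $\mathcal E\to\infty$, and let $\kappa,\eta\in(0,1)$. Every subsequence has a further subsequence along which there are constants $b,M>0$ and two nonrandom filters of resolution $O(\mathcal E)$ with the following properties.*

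(i) *The first lies in $(c-\kappa h,c+\kappa h]$, has span at least $\kappa h$, and satisfies $P(G\ge b\mathcal E)\to1$.*

(ii) *The second lies in $(c-Mh,c+Mh]$, has span at least $h$, and satisfies $P(G\ge(1-\eta)\mathcal E)\to1$.*

*Proof.* We have $\mathcal E\asymp h\delta^2=o(h)$. Shrink each window chosen below until its end points are multiples of the largest power of two not exceeding $h/\mathcal E$. This removes $o(h)$ indices, preserves patterns and gives resolution $O(\mathcal E)$. Along a subsequence, each window has a pattern, whose information is at least $1/B$.

For (i), take windows of length $\lfloor\kappa h\rfloor$ on either side of $c$ and apply Corollary A.3.

For (ii), we may assume by symmetry that $\Delta_{\rm le}=h$ and that $\Delta_{\rm ri}/h$ converges in $[1,\infty]$. If the limit is finite, take the two full sections. Otherwise take the left section and $(c,c+Mh]$, with $M$ an integer. For every $I'<I_{\rm le}$, Corollary A.3 then gives

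$$
G\ge(1-o_P(1))\,\frac{h\delta^2}2\Big(\frac1{I'}+\frac{2B}M\Big)^{-1}.
$$

Since $\mathcal E\le I_{\rm le}h\delta^2/2$, it suffices to take $M$ large and $I'$ close to $I_{\rm le}$. ∎

*Proof of Theorem 3.1(b).* It suffices to argue along the subsequences of Lemma A.4. Choose $\eta$ with $1-\eta>1/(1+\gamma)$. The threshold of filter (ii) is at most

$$
\log\frac n{\alpha h}+O(\log\mathcal E)\le\frac{\mathcal E}{1+\gamma}+o(\mathcal E),
$$

so it is exceeded with probability tending to one. ∎

*Proof of Theorem 4.1(b) and (c).* We may assume $\kappa<1$. Choose $\eta$ as above, and work on the event that both bounds of Lemma A.4 hold. Let $C$ be any set with $|C|\le k$ and no point within $\kappa h$ of $c$. Then filter (i) lies in one cell of $C$.

Suppose first that some point of $C\cup\{0,n\}$ lies within $Mh$ of $c$. For filter (i) we then have $\rho/s\le M/\kappa$. Its threshold is at most $\log((k+1)/\alpha)+O(\log\mathcal E)=o(\mathcal E)$, so its cell is rejected.

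Otherwise filter (ii) lies in one cell. Its threshold is at most $\log(n/h)+o(\mathcal E)$, so this cell is rejected.

These bounds are uniform in $C$. Hence, with probability tending to one, no such $C$ is admissible. Together with part (a), this proves (b). For $\kappa<1/2$, the $\kappa h_j$-neighborhoods of the change points are disjoint, and (c) follows from (a) and (b). ∎

### A.4. Least favorable changes of shape

In this subsection, $\mathbf F=(F_1,\dots,F_L)$ is a random tuple of shapes and $Y$ has conditional law $\bigotimes_iF_i$. Let $F_*$ be the uniform distribution on $[1/2,3/2]$. We assume that, for constants $\eta>0$ and $B'<B$,

$$
F_i\ge\eta F_*,\qquad\int|y-1|^p\,dF_i\le B'. \tag{10}
$$

The signed measure $\beta(dy)=12(y-1)F_*(dy)$ has mass zero and first moment one. Its density $u_i=d\beta/dF_i$ is bounded by $6/\eta$.

Call a bounded measurable function $\psi(\mathbf F,y)$ *neutral for* $i$ if $\int\psi\,dF_i=\int y\psi\,dF_i=0$. Let $\mathcal T$ be the linear span of the products $\prod_{i\in A}\psi_i(\mathbf F,Y_i)$, where $A\neq\varnothing$ and $\psi_i$ is neutral for $i$. Put

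$$
\mathcal U=\sum_{i=1}^Lu_i(Y_i)+\mathcal T .
$$

The first lemma realizes every element of $\mathcal U$ by a mixture of processes with independent life times and constant rate.

**Lemma A.5.** *For $U\in\mathcal U$ and small $|\theta|$, there is a conditional law of $Y$ given $\mathbf F$ whose density with respect to $\bigotimes_iF_i$ is $1+\theta U+O(\theta^2)$, uniformly. It is a finite mixture of product measures whose factors have mean $1+\theta$ and shape in $\mathcal F$. The component $\bigotimes_i(F_i+\theta\beta)$ has weight $1-O(|\theta|)$.*

*Proof.* Choose $\kappa\in(0,1/2)$ with $(1+2\kappa)B'<B$. Absorbing signs and constants into the factors, write

$$
\operatorname{sign}(\theta)\Big(U-\sum_iu_i\Big)=b\sum_{t=1}^M\prod_{i\in A_t}\psi_{t,i},\qquad b>0,\quad|\psi_{t,i}|\le\kappa .
$$

With probability $1-Mb|\theta|$, use $\bigotimes_i(F_i+\theta\beta)$. For each $t$, with probability $b|\theta|$, draw signs $(\zeta_i)_{i\in A_t}$ uniformly subject to $\prod_i\zeta_i=1$, and use

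$$
\bigotimes_i\,(1+\theta u_i+\zeta_i\psi_{t,i})F_i,
$$

where the last term is omitted for $i\notin A_t$.

Products of the signs over nonempty proper subsets of $A_t$ have mean zero. The average density of component $t$ is therefore $1+\prod_{i\in A_t}\psi_{t,i}+O(\theta)$. Summing the components gives the stated density.

For small $|\theta|$, each factor is a probability measure with mean $1+\theta$ and is at most $(1+2\kappa)F_i$. After rescaling to mean one, its $p$th absolute central moment is at most

$$
(1+2\kappa)(1+\theta)^{-p}\big(B'^{1/p}+|\theta|\big)^p\le B .\qquad∎
$$

The second lemma shows that the visible part of such a perturbation can be made as small as (2) permits.

**Lemma A.6.** *With $D$ and $V$ computed for the present law of $Y$,*

$$
\inf_{U\in\mathcal U}\mathbb E\big(\mathbb E[U\mid Y]\big)^2\le\sup_g\{2D(g)-V(g)\}.
$$

*Proof.* Let $P$ be the law of $Y$. In $L^2(P)$, let $g$ be the projection of $\mathbb E[\sum_iu_i\mid Y]$ onto the orthogonal complement of $\{\mathbb E[X\mid Y]:X\in\mathcal T\}$. The infimum equals $\mathbb Eg^2$, and

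$$
\mathbb Eg=0,\qquad\mathbb Eg^2=\mathbb E\Big[g\sum_iu_i\Big],\qquad\mathbb E[gX]=0\quad(X\in\mathcal T). \tag{11}
$$

We show that $g$ is a weighted sum with square-integrable weights. Define

$$
\pi_ig=\int g\,\beta(dy_i),\qquad R_ig=g-(y_i-1)\pi_ig,\qquad R=R_1\cdots R_L .
$$

By (10), these operators are bounded on $L^2(\bigotimes_jF_j)$ uniformly in $\mathbf F$, and hence on $L^2(P)$. Operators with different indices commute.

For a bounded function $f$ of one variable, put $f^\circ=f-\int f\,dF_i$. The function

$$
\psi=f^\circ-u_i\int(y-1)f\,dF_i
$$

is neutral for $i$. Integration in the $i$th coordinate gives

$$
\int g\psi\,dF_i=\int(R_ig)f^\circ\,dF_i,\qquad\int g\,dF_i=\int R_ig\,dF_i .
$$

Apply the first identity for $i\in A$ and the second for $i\notin A$. The space $\mathcal T$ is stable under multiplication by bounded functions of $\mathbf F$. So (11) implies that, for almost every $\mathbf F$,

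$$
\int Rg\prod_{i\in A}f_i^\circ\ d\bigotimes_jF_j=0
$$

for all $A\ne\varnothing$ and all indicators $f_i$ of rational intervals. These products span a dense subspace of the functions of mean zero. Hence $Rg$ is constant $\bigotimes_jF_j$-almost everywhere.

All these product measures dominate $\eta^LF_*^{\otimes L}$, so the constant does not depend on $\mathbf F$. It equals $\mathbb E[Rg]=\mathbb Eg=0$. Telescoping now yields

$$
g=g-Rg=\sum_{i=1}^L(y_i-1)w_i,\qquad w_i=\pi_iR_1\cdots R_{i-1}g\in L^2(P),
$$

and $w_i$ does not depend on $y_i$. By (7) and $\int(y-1)\,d\beta=1$, we have $\mathbb E[gu_i]=\mathbb Ew_i$. Thus (11) gives $V(g)=D(g)$, and the infimum equals $2D(g)-V(g)$. Square-integrable weights are allowed by the continuity noted in Section A.1. ∎

### A.5. Proof of Theorem 5.1

*Step 1: reduction to (10).* Fix $L$ and $\eta\in(0,1)$. Draw $(F_1,\dots,F_L)$ from $\nu$ and replace each shape by $(1-\eta)F_i+\eta F_*$. The new shapes satisfy (10). The new observations $Y'$ arise from the old observations $Y$ by replacing each coordinate, independently with probability $\eta$, by a draw from $F_*$.

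Given $g$, let $\hat g$ have weights $\mathbb E[w_i(Y')\mid Y]$. Then $\mathbb E[g(Y')\mid Y]=(1-\eta)\hat g(Y)$. With primes denoting the new law, Jensen's inequality and a rescaling of $\hat g$ give

$$
2D'(g)-V'(g)\le2D(\hat g)-(1-\eta)^2V(\hat g)\le\frac{LI}{(1-\eta)^2}.
$$

Put $I_\eta=I/(1-\eta)^2+\eta$, and take $\eta$ so small that $(1-\gamma)I_\eta<(1-\gamma/2)I$.

Let $P$ be the law of $Y'$ and let $\theta=e^{\mp\delta}-1$. Lemmas A.5 and A.6 provide a mixture $P^\theta$ of products of laws with mean $1+\theta$ and shapes in $\mathcal F$ such that

$$
\frac{dP^\theta}{dP}=1+\theta X+O(\theta^2),\qquad X\text{ bounded},\quad\mathbb E_PX^2\le LI_\eta . \tag{12}
$$

*Step 2: hiding the section.* Divide $(0,n]$ into consecutive tiles of length $\Delta$, and each tile into blocks of length $L$. An incomplete block receives the corresponding marginal law. Under $P_0$, let all blocks of life times be independent with law $P^\theta$. This is a mixture of processes in $H_0$.

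For large $n$, there are $M\ge n/(4\Delta)$ tiles inside the middle third of $(0,n]$. For each such tile $j$, let $P_j$ use $P$ instead of $P^\theta$ in that tile. The ratios $Z_j=dP_j/dP_0$ are i.i.d. under $P_0$, with mean one.

By (12), under $P_j$ the variable $\log Z_j$ has variance $O(\Delta\delta^2)$ and mean at most

$$
(1+o(1))I_\eta\Delta\delta^2/2+o(1).
$$

Let $H=\log(n/(\alpha\Delta))\to\infty$ and $z=e^{(1-\gamma/2)H}$. Chebyshev's inequality gives $P_j(Z_j>z)\to0$.

Under $P_0$, the average $\bar Z=M^{-1}\sum_jZ_j\mathbf 1\{Z_j\le z\}$ has mean at most one and variance at most $z/M$. For a level $\alpha$ test $\phi$, the Cauchy–Schwarz inequality yields

$$
\frac1M\sum_j\mathbb E_j\phi\le\mathbb E_0[\phi\bar Z]+o(1)\le\alpha+\sqrt{\alpha z/M}+o(1)=\alpha+o(1), \tag{13}
$$

because $\alpha z/M\le4e^{-\gamma H/2}$.

*Step 3: choosing the shapes.* Conditionally on $j$ and on all random choices of shapes, $P_j$ is a process of Section 2.4 with the required lengths and means.

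For a section, let $d_l$ be the Prokhorov distance between its empirical law of $l$-tuples of shapes and the corresponding marginal of $\nu$. Put $d=\sum_l2^{-l}d_l$. All but a fraction $l/L+o(1)$ of these tuples lie inside complete blocks. By the last assertion of Lemma A.5, in all but a fraction $o_P(1)$ of the blocks the shapes are within $O(\eta)+o(1)$ of those originally drawn from $\nu$.

The law of large numbers across blocks therefore gives $d\le d(L,\eta)+o_P(1)$ for all three sections, uniformly in $j$. Here $d(L,\eta)$ is a constant that tends to zero as $L\to\infty$ and $\eta\to0$.

By (13), for each $n$ some realization has both $d\le d(L,\eta)+o(1)$ in all three sections and rejection probability at most $\alpha+o(1)$. Letting $L\to\infty$ and $\eta\to0$ sufficiently slowly with $n$ completes the proof. ∎

### A.6. Proof of Theorem 5.2

Here the blocks of shapes are dependent. We construct a null mixture and show that its likelihood ratio is close to an explicit product. All expectations refer to the stationary process $(\mathbf F,Y)$ of Section 2.2, and $T_{\ne i}=(T_j)_{j\ne i}$.

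Define $m$ by $\log m=x\log\mu_{\rm le}+(1-x)\log\mu_{\rm ri}$, and put $\theta_i=m/\mu_i-1$. Then

$$
\theta_i=O(n^{-1/2}),\qquad\sum_{i=1}^n\theta_i^2\to2\mathcal E/I .
$$

If each $Y_i$ is given mean $1+\theta_i$, all life times have mean $m$.

*Step 1: a null mixture.* Fix $K>0$ and let $\Theta=\{\tau\le K\}$, a compact subset of $(0,\infty)$. On $\Theta$, the densities $f_i=dF_i/d\omega$ are bounded above and away from zero.

Divide both sections into blocks of length $L$, leaving fewer than $2L$ indices over. Partition $[0,\infty)$ into $[L,\infty)$ and intervals of length $2^{-L}$. Let $\mathcal G_i$ be the finite $\sigma$-field that records the cells containing $T_j$, for the indices $j\ne i$ in the block of $i$. Put

$$
\bar f_i(y)=\mathbb E[f_i(y)\mid T_{\ne i}],\qquad\tilde f_i(y)=\mathbb E[f_i(y)\mid\mathcal G_i],
$$

$$
\bar w_i=\Big(\int_\Theta(y-1)^2\bar f_i\,d\omega\Big)^{-1},\qquad\tilde w_i=\Big(\int_\Theta(y-1)^2\tilde f_i\,d\omega\Big)^{-1},
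$$

$$
a_i=\mathbf 1_\Theta(Y_i)\,\tilde w_i\,\frac{\tilde f_i(Y_i)}{f_i(Y_i)},\qquad a_i^*=\mathbf 1_\Theta(Y_i)\,\bar w_i .
$$

Set $a_i=0$ at the leftover indices. The variables $a_i$ and $a_i^*$ are functions of $(\mathbf F,T)$, bounded uniformly in $L$ and $n$.

Condition (10) holds for the shapes of $\nu$. We claim that the sum of $\varepsilon_ia_i$ over a block belongs to $\mathcal U$. On an atom $A$ of $\mathcal G_i$, the variable $\varepsilon_ia_i$ is a bounded function $k_A(F_i,Y_i)$. By Lemma A.1 and the definition of $\tilde w_i$,

$$
\int k_A\,dF_i=0,\qquad\int yk_A\,dF_i=1 .
$$

So $k_A-u_i$ is neutral for $i$. The indicator $\mathbf 1_A$ is a product of functions of the $T_j$, $j\ne i$. By Lemma A.1, each of these is a function of $\mathbf F$ plus a function neutral for $j$. Expanding $\varepsilon_ia_i=u_i+\sum_A\mathbf 1_A(k_A-u_i)$ proves the claim.

Given $\mathbf F$, apply Lemma A.5 independently in all blocks, and use $F_i+\theta_i\beta$ at the leftover indices. This defines a mixture of processes in $H_0$. Compare its density with

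$$
Z=\prod_{i=1}^n(1+\theta_i\varepsilon_ia_i).
$$

Given $\mathbf F$, the factor of $Z$ belonging to a block is a probability density, by Lemma A.1. It differs from the density in Lemma A.5 by $O(1/n)$. The squared Hellinger distances thus sum to $O(1/n)$, and the leftover indices contribute $o(1)$. Consequently, the null mixture has likelihood ratio $\mathbb E[Z\mid Y]$, up to an error tending to zero in $L^1$.

*Step 2: removing the hidden shapes.* Put $Z^*=\prod_{i=1}^n(1+\theta_i\varepsilon_ia_i^*)$. We show that

$$
\lim_{L\to\infty}\limsup_{n\to\infty}\mathbb E\big(\mathbb E[Z\mid Y]-Z^*\big)^2=0. \tag{14}
$$

Let $\mathbf F'$ be a conditionally independent copy of $\mathbf F$ given $Y$, and define $a_i'$ and $Z'$ from it. The expectation in (14) equals $\mathbb E[(Z-Z^*)(Z'-Z^*)]$.

Write $v_i=\mathbb E[\varepsilon_i^2\mid T_i]$, which is bounded when $Y_i\in\Theta$. By Lemma A.1, the conditional expectations of the four products, given $(T,\mathbf F,\mathbf F')$, have the form

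$$
\prod_i(1+\theta_i^2v_ib_ib_i')=\exp\Big(\sum_i\theta_i^2v_ib_ib_i'\Big)+O(1/n),\qquad b\in\{a,a^*\},\quad b'\in\{a',a^*\}.
$$

The four exponents are uniformly bounded. It suffices to show that they are close to one another in $L^1$.

By Bayes' formula, the law of $\mathbf F$ given $T$ is its law given $T_{\ne j}$, reweighted by $f_j(Y_j)/\bar f_j(Y_j)$. This cancels the denominator of $a_j$. For bounded functions $X$ of $(\mathbf F,T_{\ne j})$, we obtain

$$
\mathbb E[Xa_j\mid T]=\bar a_j\,\mathbb E[X\mid T_{\ne j}],\qquad\bar a_j=\mathbf 1_\Theta(Y_j)\,\tilde w_j\frac{\tilde f_j(Y_j)}{\bar f_j(Y_j)} .
$$

In particular, $\mathbb E[a_j\mid T]=\bar a_j$. For $i$ and $j$ in different blocks,

$$
\operatorname{Cov}(a_i,a_j\mid T)=\bar a_j\big(\mathbb E[a_i\mid T_{\ne j}]-\mathbb E[a_i\mid T]\big).
$$

The family $T_{\ne j}$ contains all $T_l$ with $|l-i|<|j-i|$. For fixed $L$, martingale convergence and stationarity therefore show that this covariance tends to zero in $L^2$, uniformly as $|i-j|\to\infty$. The same is true of

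$$
\operatorname{Cov}(a_ia_i',a_ja_j'\mid T)=\mathbb E[a_ia_j\mid T]^2-\bar a_i^2\bar a_j^2 .
$$

Since $\theta_i^2=O(1/n)$, we may replace $a_i$ and $a_i'$ by $\bar a_i$ in all four exponents, with an $L^1$ error $o(1)$.

Finally, let $L$ and the distance of $i$ from the ends of its block tend to infinity. Martingale and dominated convergence give $\mathbb E\int_\Theta|\tilde f_i-\bar f_i|\,d\omega\to0$. Given $T_{\ne i}$, the variable $Y_i$ has density $\bar f_i$, so $\mathbb E|\bar a_i-a_i^*|\to0$. This applies to all but a vanishing fraction of each block and proves (14).

*Step 3: the power bound.* The variable $Z^*$ does not depend on $L$. By Steps 1 and 2, level $\alpha$ tests $\phi$ satisfy $\limsup\mathbb E[\phi Z^*]\le\alpha$.

The process $T$ is ergodic, being a factor of the product of $\nu$ and an i.i.d. sequence. Since $\mathbb E[v_0a_0^{*2}]=\mathbb E\bar w_0$, the ergodic theorem, applied to each section, gives

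$$
\sum_i\theta_i^2v_ia_i^{*2}\longrightarrow s^2:=\frac{2\mathcal E}{I}\,\mathbb E\bar w_0\quad\text{in probability}.
$$

Conditionally on $T$, the terms $\theta_i\varepsilon_ia_i^*$ are independent, centered and $O(n^{-1/2})$. The Lindeberg theorem and a Taylor expansion show that $\log Z^*$ converges in distribution to $N(-s^2/2,s^2)$.

For every $z>0$,

$$
\mathbb E\phi\le z\,\mathbb E[\phi Z^*]+\mathbb E(1-zZ^*)_+ .
$$

Taking $\log z=s\,\Phi^{-1}(1-\alpha)-s^2/2$ gives $\limsup\mathbb E\phi\le\Phi(s-\Phi^{-1}(1-\alpha))$. As $K\to\infty$, $\mathbb E\bar w_0$ decreases to $I$ by (3), so $s^2\to2\mathcal E$. ∎
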